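# Least Trimmed Squares to a Fixed Optimality Gap: Branch-and-Bound Trees of Optimal Size $\Theta(n^{\lfloor p/2\rfloor+1})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of branch-and-bound trees for penalized least trimmed squares regression with $n$ observations and a fixed number $p$ of features. Meng, Gómez and Mazumder introduced a mixed-integer formulation based on hyperplane arrangements and bounded its trees by $\mathcal O(n^{p+1})$ nodes. Their solver, like most, stops at a small relative optimality gap. We determine how many nodes this requires. For the same formulation, and branching only on fractional variables, we give a variable selection rule that reaches gap $\epsilon$ within $\epsilon^{-\mathcal O(p^2)}\,\mathcal O(n^{\lfloor p/2\rfloor+1})$ nodes on every dataset. For every fixed gap below 100%, no selection rule achieves a smaller exponent of $n$, while a poor rule still needs $\Omega(n^{p+1})$ nodes. Run to zero gap, our rule explores $\mathcal O(n^{\lfloor p/2\rfloor+2})$ nodes whenever near-optimal fits disagree on the status of only boundedly many observations.

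## 1. Introduction

A few corrupted observations can move a least squares fit arbitrarily far. The least trimmed squares (LTS) estimator of Rousseeuw (1984) guards against this by fitting only part of the data. Given observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\in[n]$, with residuals $r_i(\beta)=y_i-x_i^\top\beta$, its penalized form is

$$
F^*=\min_{\beta\in\mathbb R^p}F(\beta),\qquad F(\beta)=\frac\lambda2\|\beta\|_2^2+\sum_{i=1}^n\ell_i(\beta),\qquad \ell_i(\beta)=\min\Big\{\tfrac12r_i(\beta)^2,\ \mu\Big\}.\tag{1}
$$

Here $\lambda>0$ is a ridge parameter and $\mu>0$ is the price of discarding an observation. With $b=\sqrt{2\mu}$, the $2n$ *threshold hyperplanes* $r_i(\beta)=\pm b$ divide $\mathbb R^p$ into $\mathcal O(n^p)$ cells, and $F$ is a convex quadratic on each cell.

This geometry underlies the combinatorial algorithms for trimmed and truncated losses (Mount et al. 2014, Liu and Jiang 2019). Meng et al. (2026) brought it into mixed-integer optimization (MIO). They added threshold constraints to the perspective formulation of Gómez and Neto (2025) and showed that branch-and-bound (BnB) then explores $\mathcal O(n^{p+1})$ nodes. Xu et al. (2026) obtained the same bound for robust single-index models, and a linear bound for quadratic problems governed by a one-dimensional arrangement. These analyses count the cells of the whole arrangement and do not use pruning by bound.

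In practice BnB stops when the relative gap $(UB-LB)/UB$ falls to a tolerance $\epsilon$; Meng et al. use $\epsilon=1\%$. BnB with a tolerance has been analyzed for knapsack and scheduling problems by Encz et al. (2025). In a different line of work, Clarkson et al. (2019) approximate problems like (1) by sampling observations. To our knowledge, no bound better than $\mathcal O(n^{p+1})$ has been published for the tree that certifies a fixed gap in (1) for general $p$.

### Contributions

Let $q=\lfloor p/2\rfloor$. We keep the formulation, the relaxations and the branching disjunctions of Meng et al., and we specify which fractional variable to select.

- Our rule reaches gap $\epsilon$ within $\mathcal O(\epsilon^{-p(p+q+4)}n^{q+1})$ nodes (Proposition 3). The bound is uniform in the data, in $\lambda$ and $\mu$, and in the number of outliers. For $p\ge3$ and fixed $\epsilon$, it is of smaller order than the worst-case number of cells.
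- Every tree built by variable dichotomy needs $\Omega(n^{q+1})$ nodes on some data, for every fixed $\epsilon<1$ (Proposition 4).
- The tolerance alone does not give the improvement. A poor selection of fractional variables needs $\Omega(n^{p+1})$ nodes at every fixed gap (Proposition 5).
- With zero tolerance, our rule explores $\mathcal O\big((\kappa^p+\epsilon^{-p(p+q+4)})n^{q+2}\big)$ nodes. Here $\kappa$ counts the threshold hyperplanes that meet the convex hull of the $\epsilon$-optimal fits (Corollary 1).

These results concern tree size. The constants are large, and we report no experiments. For zero tolerance and unrestricted $\kappa$ we claim no improvement.

### Outline

Section 2 reviews the formulation, the known bound and three geometric tools. Section 3 assigns weights to the observations and computes an initial incumbent. Section 4 describes the branching rule and bounds its tree. Section 5 proves the lower bounds.

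## 2. Review of existing results

Throughout, $p$ is fixed, and implied constants depend only on $p$ unless $\epsilon$ is also declared fixed. We assume $x_i\ne0$ for all $i$, since a zero row adds a constant to (1). We also assume $y\neq0$, so that $F^*>0$.

### 2.1. The MIO formulation with hyperplane arrangements

In the separable form of their Section 4.1, the formulation of Meng et al. (2026) is

$$
\begin{aligned}
\min\ \ &\frac\lambda2\|\beta\|_2^2+\sum_{i=1}^n\psi_i,\qquad
\psi_i=\tfrac12\big(r_i(\beta)-w_i\big)^2+\mu z_i+d_i\Big(\frac{(w_i^+)^2}{z_i^+}+\frac{(w_i^-)^2}{z_i^-}-w_i^2\Big)\\
\text{s.t.}\ \ &w_i^\pm\ge bz_i^\pm,\qquad |r_i(\beta)-w_i|\le b(1-z_i),\\
&z_i=z_i^++z_i^-,\qquad w_i=w_i^+-w_i^-,\qquad z_i^\pm\in\{0,1\},\qquad i\in[n].
\end{aligned}\tag{2}
$$

As usual, $0/0=0$, and $z_i^\pm=0$ forces $w_i^\pm=0$. The vector $d\in(0,1/2)^n$ may be any *admissible* vector, meaning that

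$$
\tfrac\lambda2\|\beta\|_2^2+\tfrac12\|X\beta+w\|_2^2-\textstyle\sum_id_iw_i^2\ \ge\ 0\qquad\text{for all }\beta,w,\tag{3}
$$

where $X$ has rows $x_i^\top$. This makes the interval relaxations convex.

Put $a_i=b\sqrt{2d_i}$ and $\bar a_i=b/\sqrt{2d_i}$, so that $a_i<b<\bar a_i$. For a binary variable $g=z_i^\pm$, write $\rho_g=\pm r_i$, $a_g=a_i$ and $\bar a_g=\bar a_i$, and define the open halfspaces

$$
H_g^0=\{\beta:\rho_g(\beta)<b\},\qquad H_g^1=\{\beta:\rho_g(\beta)>b\}.
$$

A node of the tree fixes some binary variables and leaves the others *free* in $[0,1]$. The next lemma extends the closed forms of Meng et al. to nodes where only one of $z_i^+,z_i^-$ is fixed. Its proof is in Appendix A.1.

**Lemma 1.** *A point $\beta$ extends to a feasible solution of a node relaxation if and only if $\rho_g(\beta)\ge b$ for all $g$ fixed to $1$ and $\rho_g(\beta)\le b$ for all $g$ fixed to $0$. For such $\beta$, minimizing over the other variables gives the following.*

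1. *A variable $g$ is fractional if and only if it is free and $a_g<\rho_g(\beta)<\bar a_g$.*
2. *We have $0\le\psi_i\le\ell_i(\beta)$, and $\psi_i=\ell_i(\beta)$ if neither $z_i^+$ nor $z_i^-$ is fractional.*
3. *If $z_i^+$ is free and $r_i(\beta)\ge0$, then $\psi_i\le a_ir_i(\beta)$.*

### 2.2. Branch-and-bound

We work under the three conditions of Meng et al.:

- every node relaxation is solved exactly;
- branching fixes one free variable $z_i^\pm$ to $0$ in one child and to $1$ in the other;
- the branching variable is fractional in the solution of the relaxation.

The last condition constrains the design of a rule. In general it can enlarge the smallest tree exponentially (Dey et al. 2021).

For a node $v$, let $\zeta_v$ be the value of its relaxation and $\beta_v$ the optimal coefficient vector. Its *region* $C_v$ is the intersection of the halfspaces $H_g^s$ over all fixings $g=s$ at $v$. We call $v$ *nonempty* if $C_v\ne\emptyset$, and we fathom all other nodes.

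Each $\beta_v$ is feasible for (1) and is offered as an incumbent, so $UB\le F(\beta_v)$. With tolerance $\epsilon$, a nonempty node is branched only if $\zeta_v<(1-\epsilon)UB$. By Lemma 1, such a node has a fractional variable.

Every point $\beta$ off the threshold hyperplanes lies in the region of some leaf $v$, and then $\zeta_v\le F(\beta)$. By continuity of $F$,

$$
\min\{\zeta_v: v\text{ is a nonempty leaf}\}\le F^*.\tag{4}
$$

Hence $F^*\ge(1-\epsilon)UB$ at termination.

**Proposition 1** (Meng et al. 2026, Proposition 5)**.** *The tree has $\mathcal O(\min\{4^n,n^{p+1}\})$ nodes.*

Indeed, the depth is at most $2n$, and the nonempty nodes at any one depth contain distinct cells of the arrangement.

**Remark 1.** For almost every $y$, the threshold hyperplanes through any one point have linearly independent normals. A node is then nonempty exactly when its relaxation is feasible, so we are simply fathoming by infeasibility. For degenerate data we also discard nodes whose feasible coefficients lie in a hyperplane. Proposition 1 already needs a convention of this kind; see Remark 4. ■

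### 2.3. Tools from combinatorial geometry

We use three known results. Appendix A.2 derives the last two, in the form needed here, from their standard statements.

**Lemma 2** (cuttings; Matoušek 1991, Chazelle 1993)**.** *Given $N$ hyperplanes with nonnegative weights and $\alpha\in(0,1)$, the space $\mathbb R^p$ can be subdivided into $\mathcal O(\alpha^{-p})$ closed, possibly unbounded simplices such that the hyperplanes meeting the interior of any one simplex carry at most an $\alpha$ fraction of the total weight. For fixed $\alpha$ this takes $\mathcal O(N)$ operations.*

**Lemma 3** (partitions; Matoušek 1992)**.** *Fix $D\ge2$ and let $\alpha\in(0,1)$. Any multiset of $N$ points in $\mathbb R^D$ has a partition into $\mathcal O_D(\alpha^{-D})$ classes with the following property. For every open halfspace, the classes with points both inside and outside it contain at most $\alpha N$ points in total.*

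**Lemma 4** (shallow cells; Clarkson and Shor 1989)**.** *Let $f_1,\dots,f_T$ be affine functions on $\mathbb R^p$. There are $\mathcal O(T^q)$ sets $I\subseteq[T]$ of size $q+1$ for which some point satisfies $f_i>0$ for all $i\in I$ and $f_i<0$ for all $i\notin I$.*

## 3. Weighting the observations

For $A\subseteq[n]$, let $F_A=F-\sum_{i\in A}\ell_i$ be the objective with the observations in $A$ deleted. If $A$ is the set of observations with a fractional variable at node $v$, Lemma 1 gives

$$
F_A(\beta_v)\le\zeta_v.\tag{5}
$$

A weak bound therefore means that deleting $A$ lowers the objective substantially. Such a set may be small, for instance when there are few outliers. We show that it is always large under suitable weights.

### 3.1. Construction of the weights

The construction separates a small set of heavy observations and uses leverage scores on the rest. This idea is due to Clarkson et al. (2019).

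**Lemma 5.** *Let $\beta^0\in\mathbb R^p$ and $U=F(\beta^0)$. In $\mathcal O(n^2)$ operations one can compute weights $\sigma_i\ge0$ with $\sum_i\sigma_i\le5(p+1)^2$ such that, for all $\epsilon\in(0,1)$, $A\subseteq[n]$ and $\beta\in\mathbb R^p$,*

$$
F(\beta)\ge U/2\quad\text{and}\quad F_A(\beta)\le\min\{U,(1-\epsilon)F(\beta)\}\qquad\Longrightarrow\qquad\sigma(A):=\sum_{i\in A}\sigma_i\ge\epsilon/6.
$$

*Proof.* Let $V=3U$. We first construct weights satisfying

$$
\ell_i(\beta)\le\sigma_iV\qquad\text{for all }i\text{ and all }\beta\text{ with }F(\beta)\le V.\tag{6}
$$

Put $u_i=(x_i,y_i)$ and $k=\lfloor4(p+1)V/\mu\rfloor+1$. Repeat the following $k$ times, or until no observation remains. Remove a set $B$ of at most $p+1$ observations such that every remaining $u_i$ is a linear combination of $\{u_j\}_{j\in B}$ with coefficients in $[-2,2]$. A basis of maximum volume has this property by Cramer's rule, and a suitable $B$ can be found in $\mathcal O(n)$ operations (Awerbuch and Kleinberg 2008).

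Give each removed observation the weight $\min\{1,\mu/V\}$. These weights satisfy (6), and their sum is at most $(p+1)(4(p+1)+1)$.

Let $J$ be the set that remains, and suppose $F(\beta)\le V$. For $i\in J$ and each removed set $B$, Cauchy–Schwarz gives $r_i^2\le4(p+1)\sum_{j\in B}r_j^2$. It follows that $\ell_i\le4(p+1)\sum_{j\in B}\ell_j$, since this inequality is trivial if some $\ell_j$ equals $\mu$. Summing over the $k$ disjoint sets $B$ yields $\ell_i\le4(p+1)V/k<\mu$. Thus $\ell_i=r_i^2/2$ for all $i\in J$.

Give $i\in J$ its leverage score $\sigma_i=u_i^\top(\sum_{j\in J}u_ju_j^\top)^\dagger u_i$. Then $r_i^2\le\sigma_i\sum_{j\in J}r_j^2$, which proves (6). The leverage scores sum to at most $p+1$, so the total weight is at most $5(p+1)^2$.

Now let $A$ and $\beta$ satisfy the hypothesis. If $F(\beta)\le V$, then (6) gives

$$
3U\sigma(A)\ge F(\beta)-F_A(\beta)\ge\epsilon F(\beta)\ge\epsilon U/2.
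$$

If $F(\beta)>V$, choose $\beta'$ on the segment from $\beta^0$ to $\beta$ with $F(\beta')=V$. Every term of $F$ is nonnegative and quasiconvex. Hence $F_A(\beta')\le F_A(\beta^0)+F_A(\beta)\le2U$. Applying (6) at $\beta'$ gives $3U\sigma(A)\ge U$. ∎

### 3.2. Computing an initial incumbent

For a simplex $\Delta$, let $A(\Delta)$ be the set of observations with a threshold hyperplane meeting the interior of $\Delta$. On $\Delta$, the function $F_{A(\Delta)}$ is a convex quadratic that underestimates $F$.

**Proposition 2.** *For every $\epsilon\in(0,1)$, one can find a point $\hat\beta$ and a subdivision of $\mathbb R^p$ into $\mathcal O(\epsilon^{-p})$ simplices such that*

$$
\min_{\beta\in\Delta}F_{A(\Delta)}(\beta)>(1-\epsilon)F(\hat\beta)\qquad\text{for every simplex }\Delta.
$$

*In particular, $(1-\epsilon)F(\hat\beta)<F^*$. For fixed $\epsilon$ this takes $\mathcal O(n^2\log n)$ operations.*

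*Proof.* Let $\beta^0$ be the better of $0$ and the ordinary ridge estimate. If $F^*<\mu$, no loss is capped at an optimum of (1), so the ridge estimate is optimal. Otherwise $F(0)\le n\mu\le nF^*$. In both cases $F(\beta^0)\le nF^*$.

Compute the weights of Lemma 5 for $\beta^0$. By Lemma 2, find $\mathcal O(\epsilon^{-p})$ simplices with $\sigma(A(\Delta))<\epsilon/6$. Let $(\Delta,\hat\beta)$ minimize $F_{A(\Delta)}(\beta)$ over all simplices $\Delta$ and all $\beta\in\Delta$. The minimum is at most $F^*\le F(\beta^0)$.

By Lemma 5, either this minimum exceeds $(1-\epsilon)F(\hat\beta)$, or $F(\hat\beta)<F(\beta^0)/2$. In the first case we are done. In the second, replace $\beta^0$ by $\hat\beta$ and repeat. The second case occurs at most $\log_2n$ times. ∎

**Remark 2.** With disjunctions over arbitrary simplices, the number of convex problems in a certificate is thus independent of $n$. Section 5 shows that variable dichotomy on (2) cannot match this. Below we use Proposition 2 only with $\epsilon=1/2$, to initialize the search. ■

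## 4. A branching rule with optimal exponent

The rule branches first on a sample of variables whose size is independent of $n$. Every other branching has a designated *default* child. We choose the variables so that a path to a nonempty node leaves the default at most $q$ times. Since paths have length at most $2n$, this gives the exponent $q+1$.

### 4.1. Preprocessing

Let $\epsilon\in(0,1)$, and put

$$
m=q+1,\qquad\theta=\frac{\epsilon}{72(p+1)^2}.
$$

**Incumbent and copies.** Use Proposition 2 to find $\beta^0$ with $U=F(\beta^0)\le2F^*$, and make it the initial incumbent. Let $\sigma$ be its weights from Lemma 5. Form a multiset $E$ containing $\lfloor n\sigma_i\rfloor+1$ copies of each of $z_i^+$ and $z_i^-$. Its size satisfies $N\le12(p+1)^2n$. Each copy inherits the notation and status of its variable.

**Classes.** Represent each copy of $z_i^\pm$ by the point

$$
(\pm x_i,\ \pm y_i-a_i,\ \pm y_i-\bar a_i,\ \pm y_i-b)\in\mathbb R^{p+3}.
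$$

Apply Lemma 3 with $\alpha=\theta/6$. This partitions $E$ into $\mathcal O(\theta^{-(p+3)})$ classes. Write $G(e)$ for the class of a copy $e$.

For any $\beta,c\in\mathbb R^p$, each of the three conditions

$$
\rho_e(\beta)>a_e,\qquad\rho_e(\beta)<\bar a_e,\qquad\rho_e(c)>b\tag{7}
$$

says that the point representing $e$ lies in an open halfspace. Call a class *pure* for $(\beta,c)$ if each condition holds either for all of its members or for none. The classes that are not pure contain at most $\theta N/2$ copies.

**Sample.** From each class $G$ draw $m$ independent lists $R_{G,1},\dots,R_{G,m}$, each consisting of $t$ independent uniform members. The value of $t$ is set in Lemma 6. Let $R_G$ be the set of variables drawn from $G$, and let $R=\bigcup_GR_G$.

**Caps.** A *literal* is a pair $\xi=(e,s)\in E\times\{0,1\}$. Its *cap* is the open polyhedron

$$
K(\xi)=H_e^{1-s}\cap\bigcap_{g\in R_{G(e)}}H_g^s.
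$$

On the cap, the whole sample from the class of $e$ takes the value $s$, while $e$ takes the other value. For $0\le j\le m$ define

$$
\pi(\xi_1,\dots,\xi_j)=\Pr\big[K(\xi_1)\cap\dots\cap K(\xi_m)\neq\emptyset\big],
$$

where the sample is held fixed and $\xi_{j+1},\dots,\xi_m$ are independent uniform literals. Write $\pi_0$ for the value at the empty sequence.

**Lemma 6.** *For some $t=\mathcal O(\theta^{-m})$, the sample satisfies $\pi_0<(\theta/4)^m$ with probability at least $1/2$.*

*Proof.* The expectation of $\pi_0$ is the probability that the $m$ caps meet, taken over both the sample and the literals $\xi_j=(e_j,s_j)$. Condition on the values $s_j$ and the classes $G_j=G(e_j)$.

Let $\Lambda_j$ be the list $R_{G_j,j}$ followed by $e_j$. Its $t+1$ entries are independent and uniform in $G_j$. The $m$ lists are independent even when some classes coincide, because they use different second indices.

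To an entry $g$ of $\Lambda_j$ attach the affine function $\rho_g-b$ if $s_j=0$, and $b-\rho_g$ if $s_j=1$. Call a choice of one position from each list *exposed* if, at some point, the $m$ chosen functions are positive and all the others are negative. If the caps meet, then the choice of the last position in every list is exposed.

By symmetry within each list, all $(t+1)^m$ choices are exposed with the same probability. By Lemma 4, at most $\mathcal O((t+1)^q)$ choices are exposed in any outcome. Since $m=q+1$, we obtain $\mathbb E\pi_0=\mathcal O(1/t)$. Markov's inequality completes the proof. ∎

Fix a sample with $\pi_0<(\theta/4)^m$, redrawing if necessary. Its size satisfies

$$
|R|=\mathcal O\big(\epsilon^{-(p+q+4)}\big).\tag{8}
$$

### 4.2. Description of the rule

Every node carries a *record*, which is a sequence of literals and is empty at the root. A literal $(e,s)$ is *eligible* at a node if $e$ is fractional there and every variable in $R_{G(e)}$ is fixed to $s$.

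**Algorithm 1** (variable selection at a node with record $\xi_1,\dots,\xi_j$).

1. If some variable in $R$ is fractional, branch on it. Both children inherit the record.
2. Otherwise, if at least $\theta N/2$ literals are eligible, choose an eligible $\xi=(e,s)$ minimizing $\pi(\xi_1,\dots,\xi_j,\xi)$ and branch on $e$. The child with $e=s$ is the *default* and inherits the record. The other child receives the record $\xi_1,\dots,\xi_j,\xi$.
3. Otherwise, branch on any fractional variable. Both children inherit the record.

The rule selects only fractional variables, so Proposition 1 applies to it. Lemma 8 below shows that $j<m$ whenever the rule is called, so Step 2 is well defined.

### 4.3. Computational cost

We first show that Step 3 is not reached while the node bound is weak.

**Lemma 7.** *If a branched node $v$ satisfies $\zeta_v\le(1-\epsilon)F(\beta_v)$, then Algorithm 1 uses Step 1 or Step 2 at $v$.*

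*Proof.* Suppose no variable in $R$ is fractional. Let $A$ be the set of observations with a fractional variable. Since $v$ is branched, $\zeta_v<UB\le U$. Also $F(\beta_v)\ge F^*\ge U/2$. By (5) and Lemma 5, $\sigma(A)\ge\epsilon/6$. Hence at least $n\epsilon/6\ge\theta N$ copies are fractional.

Choose any $c\in C_v$. At least $\theta N/2$ fractional copies lie in classes that are pure for $(\beta_v,c)$. Let $e$ be one of them, and put $G=G(e)$.

By Lemma 1, $e$ satisfies the first two conditions in (7). By purity, so does every $g\in R_G$. No such $g$ is fractional, so Lemma 1 shows that each is fixed. Because $c\in C_v$, a fixed variable $g$ equals $1$ exactly when $\rho_g(c)>b$. Purity for the third condition now shows that all of $R_G$ is fixed to a common value $s$. Thus $(e,s)$ is eligible. ∎

The next argument is an instance of the method of conditional probabilities (Erdős and Selfridge 1973).

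**Lemma 8.** *The record of a nonempty node has length at most $q$.*

*Proof.* We show by induction along a path that a node $v$ with record $\xi_1,\dots,\xi_j$ satisfies

$$
j\le m,\qquad C_v\subseteq K(\xi_1)\cap\dots\cap K(\xi_j),\qquad\pi(\xi_1,\dots,\xi_j)<(\theta/4)^{m-j}.\tag{9}
$$

Suppose (9) holds with $j=m$. Then $\pi(\xi_1,\dots,\xi_m)$ lies in $\{0,1\}$ and is less than $1$. The caps have no common point, so $v$ is empty and is fathomed. Thus (9) implies $j\le m-1=q$ at every nonempty node.

At the root, (9) holds by the choice of the sample. It clearly passes to a child that inherits the record.

Suppose a child appends $\xi=(e,s)$. At this child, $e$ is fixed to $1-s$ and all of $R_{G(e)}$ is fixed to $s$, so its region lies in $K(\xi)$. Moreover, $\pi(\xi_1,\dots,\xi_j)$ is the average of $\pi(\xi_1,\dots,\xi_j,\xi')$ over all $2N$ literals $\xi'$. At least a fraction $\theta/4$ of these are eligible. The minimizing eligible literal therefore satisfies

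$$
\pi(\xi_1,\dots,\xi_j,\xi)\le\frac4\theta\,\pi(\xi_1,\dots,\xi_j)<(\theta/4)^{m-j-1}.\qquad∎
$$

We can now state the main result.

**Proposition 3.** *Let $\epsilon\in(0,1)$ and $q=\lfloor p/2\rfloor$. Suppose formulation (2), with any admissible $d$, is solved by the BnB method of Section 2.2, where:*

- *the tolerance is $\epsilon$;*
- *the initial incumbent is that of Section 4.1;*
- *branching variables are selected by Algorithm 1.*

*Then, for any order of processing the nodes, the number of nodes in the tree is*

$$
\mathcal O\Big(\min\big\{4^n,\ n^{p+1},\ \epsilon^{-p(p+q+4)}\,n^{q+1}\big\}\Big).
$$

*Proof.* The first two bounds are Proposition 1. Every branched node has $\zeta_v<(1-\epsilon)UB\le(1-\epsilon)F(\beta_v)$. By Lemma 7, Step 3 is never used.

Describe a nonempty node $v$ by three items:

1. an open cell $\Gamma$ of the arrangement of the hyperplanes $\{\rho_g=b\}$, $g\in R$, that meets $C_v$;
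2. the depth $k\le2n$ of $v$;
3. the set $Q\subseteq[k]$ of steps at which the path to $v$ takes the non-default child of a Step 2 branching.

These items determine $v$. Indeed, start at the root and take $k$ steps. At a Step 1 branching, $\Gamma$ lies on one side of the branching hyperplane, and the path takes that side because $\Gamma$ meets $C_v$. At a Step 2 branching, $Q$ specifies the child.

By Lemma 8, $|Q|\le q$. The number of nonempty nodes is therefore at most

$$
\mathcal O(|R|^p)\sum_{k=0}^{2n}\sum_{j=0}^q\binom kj=\mathcal O\big(|R|^pn^{q+1}\big).
$$

Every node other than the root is one of the two children of a nonempty node. The result follows from (8). ∎

**Remark 3.** For fixed $\epsilon$, all values of $\pi$ can be tabulated in advance. This requires testing $(2N)^m=\mathcal O(n^{q+1})$ systems of strict linear inequalities, each of size independent of $n$, and then averaging. The expected number of samples drawn is at most two. The partition is computable in polynomial time (Matoušek 1992). After this preprocessing, each call to Algorithm 1 takes $\mathcal O(n)$ operations. ■

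The same rule gives a bound for exact optimization. Let

$$
S=\{\beta:(1-\epsilon)F(\beta)<F^*\}
$$

be the set of $\epsilon$-optimal fits. Call a variable $g$ *ambiguous* if neither $H_g^0$ nor $H_g^1$ contains $S$, and let $\kappa$ be the number of ambiguous variables. The rule does not need to know $S$ or $\kappa$.

**Corollary 1.** *Carry out the preprocessing with parameter $\epsilon\in(0,1)$, but run BnB with tolerance zero, always branching a nonempty leaf of smallest $\zeta_v$. With Algorithm 1, the method proves exact optimality within $\mathcal O\big((\kappa^p+\epsilon^{-p(p+q+4)})\,n^{q+2}\big)$ nodes.*

*Proof.* By (4), every branched node has $\zeta_v\le F^*$. If Step 3 is used at $v$, Lemma 7 gives $(1-\epsilon)F(\beta_v)<\zeta_v\le F^*$, so $\beta_v\in S$.

When Step 3 selects a variable that is not ambiguous, declare the child whose halfspace contains $S$ to be the default. By Lemma 1, no point of $S$ is feasible at the other child, so Step 3 is never used in its subtree. Together with Lemma 8, this shows that a path to a nonempty node leaves a default at most $q+1$ times.

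Repeat the count in Proposition 3, adding the hyperplanes of the ambiguous variables to the arrangement and allowing $|Q|\le q+1$. The result is $\mathcal O((|R|+\kappa)^pn^{q+2})$. ∎

## 5. Lower bounds

A tree *certifies gap $\epsilon$* if every nonempty leaf has $\zeta_v\ge(1-\epsilon)F^*$. This is necessary for termination with tolerance $\epsilon$, even if an optimal incumbent is supplied in advance.

### 5.1. A family of instances

The construction uses the polynomial argument behind the neighborliness of cyclic polytopes (Gale 1963). Let $\epsilon\in(0,1)$ and $\mu>0$, and assume

$$
n\ge4p+2,\qquad0<\lambda\le\frac{(1-\epsilon)^2n}{1024}.\tag{10}
$$

For large $n$ this allows any constant $\lambda$, as well as $\lambda$ equal to a small multiple of $n$. Put $L=\lceil(1-\epsilon)n/8\rceil-1$ and $\tau_i=i/n$. For a parameter $\eta>0$, define

$$
x_i=(-1)^{i+1}(1,\tau_i,\dots,\tau_i^{p-1}),\qquad y_i=b+(-1)^i\eta\tau_i^p.\tag{11}
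$$

Then

$$
r_i(\beta)=b+(-1)^iP_\beta(\tau_i),\qquad\text{where}\quad P_\beta(\tau)=\eta\tau^p+\sum_{j=1}^p\beta_j\tau^{j-1}.
$$

Branching on $z_i^+$ thus fixes the sign of $P_\beta(\tau_i)$.

Call $\beta$ *small* if all $p$ roots of $P_\beta$ are real and lie in $[0,2]$. Small points have norm $\mathcal O(\eta)$. Choose $\eta$ so that $2^p\eta\le b/4$ and every small point satisfies $\frac\lambda2\|\beta\|_2^2\le\mu$. Then small points also satisfy $|r_i(\beta)-b|\le b/4$ for all $i$.

**Lemma 9.** *Let $d$ be admissible. If $C_v$ contains a small point and fewer than $L$ of the variables $z_i^+$ are fixed at $v$, then $\zeta_v<(1-\epsilon)F^*$.*

*Proof.* Fix any $\beta$. If both $r_{2j-1}(\beta)<b$ and $r_{2j}(\beta)<b$, then $P_\beta$ changes sign between $\tau_{2j-1}$ and $\tau_{2j}$. This happens for at most $p$ pairs. Every other pair contributes at least $\mu$ to $F(\beta)$. Hence

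$$
F^*\ge\mu(\lfloor n/2\rfloor-p)\ge\mu n/4.
$$

Suppose $k$ of the variables $z_i^+$ are fixed at $v$. Evaluating the relaxation at the small point and using Lemma 1 gives

$$
\zeta_v\le\mu+k\mu+2b\sum_ia_i.\tag{12}
$$

Taking $\beta=(1,0,\dots,0)$ and $w=-X\beta$ in (3) shows that $\sum_id_i\le\lambda/2$. By Cauchy–Schwarz and (10),

$$
2b\sum_ia_i=4\mu\sum_i\sqrt{2d_i}\le4\mu\sqrt{n\lambda}\le(1-\epsilon)\mu n/8.
$$

Since $k+1\le L<(1-\epsilon)n/8$, we obtain $\zeta_v<(1-\epsilon)\mu n/4$. ∎

### 5.2. Optimality of the exponent

**Proposition 4.** *On the data (11), for every admissible $d$, every tree built by variable dichotomy that certifies gap $\epsilon$ has at least $\binom L{q+1}$ nodes. This holds even if variables that are not fractional may be selected.*

*Proof.* For $T\subseteq[n]$ with $|T|\le q$, define $\beta^T$ by

$$
P_{\beta^T}(\tau)=\eta\,\tau^{p-2|T|}\prod_{i\in T}\Big((\tau-\tau_i)^2-\frac1{4n^2}\Big).
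$$

This point is small. Its polynomial is negative at $\tau_i$ for $i\in T$ and positive at every other $\tau_i$.

Fix $0\le k<L$ and $Q\subseteq[k]$ with $|Q|=q$. Walk down from the root as follows. At a branching on some $z_i^-$, take the child $z_i^-=0$. At the $j$-th branching on a variable $z_i^+$, take the side $P_\beta(\tau_i)<0$ if $j\in Q$, and the side $P_\beta(\tau_i)>0$ otherwise. Stop on reaching the $(k+1)$-st node that branches on a variable $z_i^+$.

Every node visited contains $\beta^T$ in its region, where $T$ is the set of indices given the negative side so far. By Lemma 9 none of these nodes is a leaf, so the walk reaches its stopping node. The path to that node determines $k$ and $Q$. The tree therefore has at least $\sum_{k<L}\binom kq=\binom L{q+1}$ nodes. ∎

The three-way branching in the custom solver of Meng et al. can be simulated by two dichotomies. The bound therefore applies to it up to a constant factor. Combining Propositions 3 and 4 settles the dependence on $n$.

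**Corollary 2.** *Fix $p\ge1$ and $\epsilon\in(0,1)$. In the worst case over instances, the smallest variable-dichotomy tree that certifies gap $\epsilon$ for formulation (2) has $\Theta(n^{\lfloor p/2\rfloor+1})$ nodes. This holds with or without the restriction to fractional variables.*

### 5.3. The role of variable selection

Finally, we show that Proposition 1 cannot be improved for arbitrary selection rules, even at a fixed gap.

**Proposition 5.** *Fix $p\ge1$ and $\epsilon\in(0,1)$, and let $n$ be large. On the data (11) with $\lambda=4p(p+2)$ and $d_i=1/(32n^2)$, some rule that selects only fractional variables needs $\Omega(n^{p+1})$ nodes to certify gap $\epsilon$.*

*Proof.* The vector $d$ is admissible because $\|w\|_2^2\le2\|X\beta+w\|_2^2+2np\|\beta\|_2^2$. Here $a_i=b/(4n)$ and $\bar a_i=4nb$. By Lemma 1, a free $z_i^+$ is fractional whenever $|r_i(\beta_v)-b|\le3b/4$.

Let $h=\lfloor L/(2p)\rfloor$ and $i_j=1+jh$ for $0\le j\le p$. Branch in turn on $z_{i_0}^+,\dots,z_{i_p}^+$, following the children with $(-1)^{p-j}P_\beta(\tau_{i_j})>0$. The region of the resulting node $v^\circ$ consists of the points whose polynomial has one root in each interval $(\tau_{i_{j-1}},\tau_{i_j})$, $j\in[p]$. All these points are small.

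These branchings are on fractional variables. At each proper ancestor $v$ of $v^\circ$, inequality (12) gives $\frac\lambda2\|\beta_v\|_2^2\le\zeta_v\le(p+2)\mu$. Hence $|x_i^\top\beta_v|\le b/2$ and $|r_i(\beta_v)-b|\le3b/4$.

At $v^\circ$ and its nonempty descendants we have $|r_i(\beta_v)-b|\le b/4$, so every free $z_i^+$ is fractional. Branch on these variables in increasing order of $i$. Elsewhere in the tree, select any fractional variable.

For $i_p\le k<L$, the descendants of $v^\circ$ at depth $k$ fix exactly $z_1^+,\dots,z_k^+$. Each of the $p$ roots can be placed in any of $h$ gaps between consecutive $\tau_i$, giving $h^p$ distinct sign patterns. By Lemma 9, all the corresponding nodes are generated. The tree has at least $h^p(L-i_p)=\Omega(n^{p+1})$ nodes. ∎

**Remark 4.** Set $\eta=0$ in (11). Then $r_i(0)=b$ for all $i$, so $\beta=0$ is feasible at every node where no $z_i^-$ is fixed to $1$. The estimates in Lemma 9 still hold at this point. If feasible nodes with empty region are retained, every tree that certifies gap $\epsilon$ therefore has at least $2^L$ nodes. Some provision for degenerate data, such as the convention in Section 2.2, is necessary for any polynomial bound. ■

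## Appendix A. Additional technical details

### A.1. Proof of Lemma 1

For fixed $\beta$ the relaxation separates over the observations, so we drop the index $i$.

**Feasibility and part 2.** If $z^+=1$, then $z^-=w^-=0$ and $r=w\ge b$, which gives $\psi=\mu$. If $z^+=0$, then $w\le0$ and $r\le w+b\le b$. The symmetric statements hold for $z^-$. If $z^+=z^-=0$, then $|r|\le b$ and $\psi=r^2/2$. The stated inequalities are therefore necessary, and every feasible integral choice has $\psi=\ell$.

Conversely, suppose the inequalities hold. Set each free $g$ to $1$ if $\rho_g>b$ and to $0$ otherwise, and put $w^\pm=\pm rz^\pm$. This choice is feasible, so the minimum of $\psi$ is at most $\ell$. Finally, for $0<z\le1$, Cauchy–Schwarz gives

$$
\frac{(w^+)^2}{z^+}+\frac{(w^-)^2}{z^-}\ge\frac{(w^++w^-)^2}{z}\ge w^2.\tag{13}
$$

Hence $\psi\ge\frac12(r-w)^2+\mu z\ge0$, and this also holds for $z=0$.

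**Parts 1 and 3.** By symmetry assume $r\ge0$. Then $z^-$ is not fixed to $1$. We must show that $z^-=0$ at the minimum and determine $z^+$.

If $z^+$ is fixed to $1$, then $z^-=0$. If $z^+$ is fixed to $0$, then $w\le0$, so $r^2/2\ge\psi\ge r^2/2+\mu z^-$ at the minimum. Again $z^-=0$.

Now let $z^+$ be free. Define $\chi(w)=a|w|-dw^2$ for $|w|\le\bar a$, and $\chi(w)=\mu$ otherwise. We claim that

$$
\psi\ge\tfrac12(r-w)^2+\chi(w).\tag{14}
$$

For $|w|\le\bar a$, use $\mu z^\pm+d(w^\pm)^2/z^\pm\ge aw^\pm$, which is an equality exactly when $w^\pm=\bar az^\pm$. For $|w|>\bar a$, use (13) and the fact that $\mu z+d(w^++w^-)^2/z$ is strictly decreasing in $z\in(0,1]$. In both cases, for $w\ge0$, equality holds in (14) exactly when

$$
w^-=z^-=0,\qquad z^+=\min\{w/\bar a,1\}.\tag{15}
$$

The function $\chi(w)+dw^2$ is convex and $d<1/2$, so the right side of (14) is strictly convex in $w$. Using $a=2d\bar a$, its unique minimizer is

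$$
w=\begin{cases}0,&r\le a,\\ \bar a\,(r-a)/(\bar a-a),&a<r<\bar a,\\ r,&r\ge\bar a.\end{cases}
$$

With (15), this point is feasible, since $w\ge\bar az^+\ge bz^+$ and $0\le r-w\le a(1-z^+)\le b(1-z^+)$. It is therefore the unique minimizer of $\psi$. It has $0<z^+<1$ exactly when $a<r<\bar a$, which proves part 1.

The minimum is at most the right side of (14) at $w=r$. That value is $\chi(r)\le ar$, which proves part 3. ∎

### A.2. Proofs of Lemmas 3 and 4

**Lemma 3.** The partition theorem of Matoušek (1992) states the following. For a set of $N$ points in $\mathbb R^D$ and an integer $2\le s<N$, there is a partition into classes with sizes in $[s,2s)$, each contained in a relatively open simplex, such that every hyperplane crosses $\mathcal O_D((N/s)^{1-1/D})$ of the simplices. Here a hyperplane crosses a simplex if it meets it without containing it.

Open halfspaces cut only finitely many subsets from our multiset. For each subset, fix a halfspace that cuts it and has no point on its boundary. A sufficiently small perturbation, which may be carried out symbolically, makes the points distinct without moving any of them onto or across these boundaries.

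Let $k=\lceil C\alpha^{-D}\rceil$ for a large constant $C=C(D)$. If $N<2k$, use singleton classes. Otherwise apply the theorem with $s=\lfloor N/k\rfloor$, obtaining at most $2k$ classes. If one of the fixed halfspaces splits a class, its boundary crosses the simplex of that class. The split classes thus contain $\mathcal O_D(sk^{1-1/D})=\mathcal O_D(Nk^{-1/D})$ points, which is at most $\alpha N$ for large $C$. ∎

**Lemma 4.** We follow Clarkson and Shor (1989), and may assume $T\ge p$. Fix a witness point for each set $I$. Perturb the functions so that their zero sets are hyperplanes in general position, preserving all signs at the witnesses.

Distinct sets $I$ now correspond to distinct cells. Each such cell has a vertex, and at most $q+1$ functions are positive at that vertex. Each vertex belongs to the closures of $2^p$ cells.

Retain each function independently with probability $1/2$. With probability at least $2^{-p-q-1}$, such a vertex is a vertex of the polyhedron on which all retained functions are nonpositive. By the upper bound theorem (McMullen 1970), a polyhedron in $\mathbb R^p$ defined by at most $T$ inequalities has $\mathcal O(T^q)$ vertices. Taking expectations bounds the number of sets $I$ by $2^{2p+q+1}\cdot\mathcal O(T^q)$. ∎
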